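# Maximizing Revenue in Efficient Combinatorial Auctions by Learning Where to Risk an Overcharge

Claude

*Autonomous unpublished manuscript*

## Abstract

An efficient auction can earn more if it occasionally asks a bidder for slightly more than her bid. Balcan, Prasad, and Sandholm (2025) capped the frequency and size of such overcharges and proposed a revenue-optimal auction for convex type spaces. First, we show that their auction can fall short of the optimum by an unbounded factor. We then derive the optimal auction in a more general model, which allows any compact type space, any correlated prior, and a joint cap on the probability that *anyone* in a group of bidders is overcharged. Finally, for independent bidders, we learn a $(1-\varepsilon)$-optimal auction that respects the caps, and we prove a sample lower bound that matches up to one logarithmic factor. For a single bidder's cap $\alpha$ and a convex type space, the sample complexity is $\Theta(\log(1/\delta)/(\alpha\varepsilon^2))$, whatever the number of items or bundles.

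## 1 Introduction

The Vickrey–Clarke–Groves (VCG) auction allocates items efficiently and is dominant-strategy incentive compatible (IC), but its revenue can be poor. Knowledge of the bidders' possible types lets the seller raise prices until individual rationality (IR) binds. Balcan, Prasad, and Sandholm (2025), henceforth BPS, raise them further by introducing artificial competitors. They require only *$(\pi,\kappa)$-IR*: a bidder is charged above her value with probability at most $\alpha:=1-\pi$, and never by more than $\kappa$.

We ask: *which efficient auction makes the best use of this tolerance, and how much data does it take to find it?* The main theorem of BPS (their Theorem 3.4) proposes to grant the same overcharge probability at every profile of rival bids. Their constraint, however, only bounds the average over profiles. A seller can do much better by taking risks where they pay the most.

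### Summary of Contributions and Related Work

**Joint overcharge caps** With $n$ bidders, individual caps only bound the probability of some overcharge by $n\alpha$. We allow one cap for a whole group of $g$ bidders. The BPS constraint is the case $g=1$. The case $g=n$ makes the entire auction IR with probability at least $\pi$.

**Revenue-optimal efficient auctions** Example 3.1 shows that Theorem 3.4 of BPS fails as stated. Theorem 3.2 gives the optimal auction for every group, prior, and compact type space. It is a lottery between two ordered payment rules, both of which maximize revenue minus a common price on overcharge risk. In the BPS setting these rules have a closed form (Corollary 3.3). On finite type spaces an optimal auction can be found in polynomial time (Theorem 3.4).

**Nearly optimal sample complexity** Suppose bidders are independent and each type space has at most $c$ connected components. Then
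$$O\!\left(\frac{gc\log(1/(\alpha\varepsilon))+\log(1/\delta)}{\alpha\varepsilon^2}\right)$$
samples yield, with probability $1-\delta$, a feasible auction with a $1-\varepsilon$ fraction of the optimal revenue increase (Theorem 4.1). This is tight up to the factor $\log(1/(\alpha\varepsilon))$ (Theorem 4.3), which we remove when $g=c=1$.

For comparison, Theorem 4.3 of BPS uses $O(H^2(b\log b+\log(n/\delta))/\varepsilon^2)$ samples for additive error $\varepsilon$, with $b$ bundles per bidder and values at most $H$. Its benchmark is their suboptimal auction, and it may exceed the probability cap by $O(\varepsilon)$.

**Related work** Under exact IR, the optimal efficient mechanism is due to Balcan, Prasad, and Sandholm (2023) for convex type spaces, following Krishna and Perry (1998). Prasad, Balcan, and Sandholm (2025) extend it to general type spaces using shortest paths, and their rule is our baseline. Sun et al. (2026) train neural surcharges that depend on rival bids and bound the generalization error of the resulting IR violation.

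Spreading an error budget across contexts by a single multiplier is familiar from conformal prediction (Cauchois et al. 2022; Kiyani, Pappas, and Hassani 2024; Wang and Dobriban 2026). Corollary 3.3 and Theorem 3.2(iii) are auction counterparts of that idea. Disconnected type spaces and joint caps need more, because a bidder's prices constrain one another and different bidders' risks overlap.

Our tools are lattice optimization (Topkis 1978; Milgrom and Roberts 1990), the selection linear program of Rhys (1970), threshold rounding (Lovász 1983), and multiplicative weights (Arora, Hazan, and Kale 2012). Hazan and Kale (2012) combined threshold rounding with online learning. Calibrating risk on held-out data is standard (Bates et al. 2021). Pairing historical types with the rivals' actual bids is an idea of BPS.

## 2 Problem Formulation, Joint Caps, and Surcharges

There are $n$ bidders and finitely many items. Bidder $i$ bids on a family $B_i$ of bundles, containing $\emptyset$ and at least one other bundle. Her type is $v_i\in\mathbb R_{\ge0}^{B_i}$ with $v_i(\emptyset)=0$. An allocation gives the bidders disjoint bundles from their families. Let $w(v)$ be the maximum welfare, and let $S_i(v)$ be $i$'s bundle in the efficient allocation, with ties broken by a fixed order.

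**Type spaces and auctions** The profile $v$ is drawn from a Borel distribution $D$ on a known compact set $\Theta$. Write $\Theta_i(v_{-i})=\{v_i:(v_i,v_{-i})\in\Theta\}$. A Borel payment rule $p_i$ is IC if
$$v_i(S_i(v))-p_i(v)\ge v_i(S_i(v'))-p_i(v')$$
for all $v,v'\in\Theta$ with $v_{-i}=v'_{-i}$. An *auction* allocates efficiently and draws IC payment rules from a lottery that is independent of the bids. Truthfulness thus survives disclosure of the draw. The $f$-VCG auctions of BPS charge $w(f_i(v_{-i}),v_{-i})-\sum_{j\ne i}v_j(S_j(v))$, where $f_i(v_{-i})$ is an artificial bid vector.

**Overcharges** The overcharge of bidder $i$ is $o_i(v)=p_i(v)-v_i(S_i(v))$. Fix $\kappa>0$ and $\alpha=1-\pi\in(0,1)$. As in Section 3 of BPS, overcharges of at most $\kappa$ are always paid.

**Definition 2.1.** An auction is *$(\pi,\kappa)$-IR for a group $I$* if $o_i\le\kappa$ always holds for all $i\in I$, and $\Pr[o_i(v)>0\text{ for some }i\in I]\le\alpha$.

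BPS impose this on every singleton. Payments for disjoint groups can be designed separately, so we fix one group $I$ of size $g\ge1$.

**Surcharges** Let $p_i^0$ be the pointwise largest IC and IR payment rule (Prasad, Balcan, and Sandholm 2025). Its construction is recalled in App. A. Let $s_i(v)=v_i(S_i(v))-p_i^0(v)\ge0$. A *surcharge* is a Borel function $y_i:\Theta\to[0,\kappa]$ such that $p_i^0+y_i$ is IC. This means
$$y_i(v)\le y_i(v')+\sigma_i(v,v')\quad\text{whenever }v_{-i}=v'_{-i},\tag{1}$$
where $\sigma_i(v,v')\ge0$ is the slack in the corresponding IC constraint of $p_i^0$. Let $\mathcal Y_i$ be the set of surcharges and $\mathcal Y=\prod_{i\in I}\mathcal Y_i$.

**Lemma 2.2.**

*(a) $\mathcal Y_i$ contains the constants in $[0,\kappa]$ and is closed under maxima, minima, and pointwise limits.*

*(b) Every IC rule with $o_i\le\kappa$ is pointwise at most some rule $p_i^0+y_i$, with $y_i\in\mathcal Y_i$, that overcharges at the same profiles.*

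*(c) For fixed $v_{-i}$, the difference of two IC rules depends only on $S_i(v)$ and is constant on each connected component of $\Theta_i(v_{-i})$.*

Define the *gain* and the *risk* of $y\in\mathcal Y$ by
$$G(y)=\mathbb E\sum_{i\in I}y_i(v),\qquad R(y)=\Pr[y_i(v)>s_i(v)\text{ for some }i\in I],$$
and extend both to lotteries by averaging. By (b), the seller's problem is to find a lottery $Y$ attaining
$$\mathsf{OPT}=\sup\{G(Y):R(Y)\le\alpha\}.$$
Surcharging everyone by $\kappa$ with probability $\alpha$ is feasible, so
$$\alpha g\kappa\le\mathsf{OPT}\le g\kappa.\tag{2}$$

## 3 Revenue-Optimal Efficient Auctions

In our notation, the BPS auction surcharges $i$ by the conditional $\alpha$-quantile of $s_i$ given $v_{-i}$, truncated at $\kappa$.

**Example 3.1.** Take the instance in Example 3.5 of BPS. Two bidders can each win one of two items. Their values are $(a,1-a)$ and $(b,1-b)$, with $a,b$ independent and uniform on $[0,1]$. Then $w=1+|a-b|$ and $s_1=|a-b|$. Let $d=\min(b,1-b)$. Given $b$, a surcharge $t\le1/2$ overcharges bidder 1 with probability $t+\min(t,d)$.

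Set $\kappa=1/2$ and $\alpha=0.11$. The BPS surcharge is $\max(\alpha/2,\alpha-d)$, which gains $\alpha/2+\alpha^2/4<0.059$. Instead, surcharge $1/2$ when $d\le0.1$ and nothing otherwise. This deterministic rule has risk $2\int_0^{0.1}(1/2+u)\,du=0.11$ and gains $0.1$.

The ratio of total revenues can be unbounded. Let two bidders want different items, with independent values in $[0,1]$ satisfying $\Pr[v_i<t]=t^{1/k}$, and let $\kappa=1$. The BPS auction earns $\alpha^k$ per bidder. Charging $1$ when the other bid is below $\alpha^k$, and $0$ otherwise, is feasible and earns $\alpha$.

The proof in BPS argues that a more profitable rule exceeds the cap conditionally on some $v_{-i}$. That does not violate their Definition 3.3, which is unconditional.

### The Optimal Auction

For $\lambda\ge0$, let $\Phi(\lambda)=\sup_{y\in\mathcal Y}(G(y)-\lambda R(y))$. Call $y$ *$\lambda$-optimal* if it attains this supremum. Complete proofs for this section appear in App. A.

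**Theorem 3.2.** *Let $\Theta$ be compact, let $D$ be any distribution on $\Theta$, and let $I$ be any group.*

*(i) A $\lambda$-optimal surcharge exists for every $\lambda\ge0$. If $y$ is $\lambda$-optimal, $y'$ is $\lambda'$-optimal, and $\lambda<\lambda'$, then $y'\le y$ almost surely.*

*(ii) There are $\lambda\ge0$, two $\lambda$-optimal surcharges $y^-\le y^+$, and a lottery $Y^*$ between them with $R(Y^*)\le\alpha$ and $\lambda(\alpha-R(Y^*))=0$. The auction $p^0+Y^*$ maximizes the expected revenue from $I$ subject to efficiency, IC, and $(\pi,\kappa)$-IR for $I$. Moreover,*
$$\mathsf{OPT}=\min_{\lambda\ge0}\big(\Phi(\lambda)+\lambda\alpha\big).$$

*(iii) If $I=\{i\}$ and the distribution of $v_{-i}$ has no atoms, then $Y^*$ can be taken deterministic.*

*Proof sketch.* Gain is modular and risk is submodular on the lattice $\mathcal Y$. Hence the maximum of several nearly optimal surcharges is nearly optimal, which gives existence. The same inequality orders the optimizers. We take their limits from both sides at the multiplier where the risk crosses $\alpha$. □

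The following special case replaces Theorem 3.4 of BPS.

**Corollary 3.3.** *Let $I=\{i\}$ and let every $\Theta_i(v_{-i})$ be connected. Put*
$$w^0(v_{-i})=\min_{v_i\in\Theta_i(v_{-i})}w(v),\qquad F(t\mid v_{-i})=\Pr[w(v)<w^0(v_{-i})+t\mid v_{-i}].$$
*The $\lambda$-optimal surcharges are exactly the Borel functions $h(v_{-i})\in[0,\kappa]$ that almost surely satisfy*
$$h(v_{-i})\in\operatorname*{argmax}_{0\le t\le\kappa}\ \big(t-\lambda F(t\mid v_{-i})\big).$$
*Each is implemented by an $f$-VCG auction with $w(f_i(v_{-i}),v_{-i})=w^0(v_{-i})+h(v_{-i})$.*

At an interior maximum where $F$ is differentiable, $F'=1/\lambda$. So the optimal auction equalizes conditional *densities* across rival bids, whereas the BPS auction equalizes conditional probabilities. The rule gaining $0.1$ in Example 3.1 is optimal, with $\lambda=5/6$.

**Theorem 3.4.** *Suppose $\Theta$ is a finite list of rational profiles, given with rational probabilities and their efficient allocations. For any group $I$, an optimal auction can be computed in polynomial time.*

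*Proof sketch.* Once we choose the profiles at which overcharging is permitted, there is a largest feasible surcharge. A linear program chooses the probability of permitting each profile. One random threshold rounds its solution without loss. □

## 4 Learning Where to Risk an Overcharge

Now let $\Theta=\prod_i\Theta_i$ be known and $D=\prod_iD_i$ unknown. The seller sees $K$ independent sample profiles. Let $c$ be an integer such that, for each $i\in I$, either $\Theta_i$ has at most $c$ connected components or $|B_i|\le c$. Convex type spaces have $c=1$. Complete proofs appear in App. B.

### Learning Guarantees and Algorithms

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1/2]$. There is an algorithm that takes*
$$K=O\!\left(\frac{gc\log(1/(\alpha\varepsilon))+\log(1/\delta)}{\alpha\varepsilon^2}\right)$$
*samples and outputs a lottery $Y$ over $\mathcal Y$ such that, with probability at least $1-\delta$,*
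$$R(Y)\le\alpha\quad\text{and}\quad G(Y)\ge(1-\varepsilon)\mathsf{OPT}.$$
*If $g=c=1$, then $K=O(\log(1/\delta)/(\alpha\varepsilon^2))$ suffices. The guarantee $R(Y)\le\alpha$ also holds for correlated $D$.*

Since $p_i^0$ is at least the nonnegative VCG payment, $Y$ also earns a $1-\varepsilon$ fraction of the optimal total revenue from $I$.

Under a joint cap, the cost of surcharging one bidder depends on whether another is already overcharged. The next lemma makes these events overlap as much as possible.

**Lemma 4.2.** *For each $i\in I$, let $(e_{i,a})_a$ be finitely many surcharges, and let $(q_{i,a}(v_{-i}))_a$ be Borel probability weights. Put*
$$x_i(v)=\sum_aq_{i,a}(v_{-i})\mathbf 1[e_{i,a}(v)>s_i(v)].$$
*There is a lottery $Y$ over $\mathcal Y$ with $\mathbb E\,Y_i(v)=\sum_aq_{i,a}(v_{-i})e_{i,a}(v)$ that overcharges someone at $v$ with probability $\max_ix_i(v)$.*

*Proof.* Draw one $U$ uniformly from $(0,1)$. Let $Y_i(v)$ be the least $r$ with $\sum_aq_{i,a}(v_{-i})\mathbf 1[e_{i,a}(v)\le r]\ge U$. This has the stated mean. Profiles compared in (1) share their weights, and (1) holds for every $e_{i,a}$, so it holds for these quantiles. Finally, $Y_i(v)>s_i(v)$ exactly when $U>1-x_i(v)$. □

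*Proof sketch of Theorem 4.1.* Fix $\lambda$. We run a separate multiplicative-weights learner for every pair $(i,v_{-i})$. On a sample $z$, this learner examines the profile $(z_i,v_{-i})$. It is rewarded for its surcharge. It pays $\lambda$ for an overcharge only if $i$ is the group member currently most likely to be overcharged there.

By Lemma 4.2, these penalties add up in expectation to exactly $\lambda$ times the learners' joint risk. For any benchmark, they add up to at most $\lambda$ times its joint risk. Regret bounds are averaged over $v_{-i}$, so no union bound over rival bids is needed. Fresh samples then select $\lambda$. □

**Theorem 4.3.** *Let $g,c\ge1$, $\alpha\le1/16$, $\varepsilon\le1/512$, and $\delta\le1/8$. There is an auction with $\kappa=1$ and a group of $g$ bidders, each with $c$ type-space components, for which the following holds. Suppose a learner, for every product prior, returns with probability at least $1-\delta$ an auction that is $(\pi,\kappa)$-IR for the group and earns a $1-\varepsilon$ fraction of the optimal revenue. Then*
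$$K=\Omega\!\left(\frac{gc+\log(1/\delta)}{\alpha\varepsilon^2}\right).$$

*Proof sketch.* Each of the $gc$ components contains a low type of probability about $\alpha/(gc)$. A nearly optimal seller must detect relative differences of order $\varepsilon$ among these probabilities. □

### Computational Considerations

Let each $\Theta_i$ be an explicitly given polytope. Theorem 4.5 of BPS computes $w^0(v_{-i})$ with polynomially many calls to a winner-determination oracle. To price a profile $v$, our learners inspect only profiles obtained by replacing some bids of $I$ with sample types. There are at most $(K+1)^g$ of these. The number of oracle calls is therefore polynomial for every fixed $g$. For individual caps, the bidders can be handled in parallel.

## 5 Conclusions and Future Research

We found the revenue-optimal efficient auction under individual and joint overcharge caps, and determined its sample complexity up to a logarithmic factor. It remains open whether that factor is needed when $gc>1$, and whether learning under joint caps can run in time polynomial in $g$. Our revenue guarantee from samples requires independence. We have also not treated mechanisms that are truthful only in expectation, or bidders who may refuse an overcharge.

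## References

Arora, S.; Hazan, E.; and Kale, S. 2012. The Multiplicative Weights Update Method: a Meta-Algorithm and Applications. *Theory of Computing*, 8.

Balcan, M.-F.; Prasad, S.; and Sandholm, T. 2023. Bicriteria Multidimensional Mechanism Design with Side Information. In *NeurIPS*.

Balcan, M.-F.; Prasad, S.; and Sandholm, T. 2025. Increasing Revenue in Efficient Combinatorial Auctions by Learning to Generate Artificial Competition. In *AAAI*.

Bates, S.; Angelopoulos, A.; Lei, L.; Malik, J.; and Jordan, M. 2021. Distribution-Free, Risk-Controlling Prediction Sets. *Journal of the ACM*, 68(6).

Cauchois, M.; Gupta, S.; Ali, A.; and Duchi, J. 2022. Predictive Inference with Weak Supervision. arXiv:2201.08315.

Hazan, E.; and Kale, S. 2012. Online Submodular Minimization. *JMLR*, 13.

Kiyani, S.; Pappas, G.; and Hassani, H. 2024. Length Optimization in Conformal Prediction. In *NeurIPS*.

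Krishna, V.; and Perry, M. 1998. Efficient Mechanism Design. SSRN 64934.

Lovász, L. 1983. Submodular Functions and Convexity. In *Mathematical Programming: The State of the Art*.

Milgrom, P.; and Roberts, J. 1990. Rationalizability, Learning, and Equilibrium in Games with Strategic Complementarities. *Econometrica*, 58(6).

Prasad, S.; Balcan, M.-F.; and Sandholm, T. 2025. Revenue-Optimal Efficient Mechanism Design with General Type Spaces. arXiv:2505.13687.

Rhys, J. 1970. A Selection Problem of Shared Fixed Costs and Network Flows. *Management Science*, 17(3).

Sun, H.; Xia, X.; Chu, X.; and Deng, X. 2026. Enhancing Affine Maximizer Auctions with Correlation-Aware Payment. In *ICML*.

Topkis, D. 1978. Minimizing a Submodular Function on a Lattice. *Operations Research*, 26(2).

Tsybakov, A. 2009. *Introduction to Nonparametric Estimation*. Springer.

Wang, T.; and Dobriban, E. 2026. Optimal Decision-Making Based on Prediction Sets. arXiv:2602.00989.

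## A Omitted Proofs From Sections 2 and 3

**Menus and the baseline rule** Fix $i$ and $v_{-i}$. For bundles $S,T$ that $i$ can win, let
$$d(S,T)=\inf\{v_i(S)-v_i(T):v_i\in\Theta_i(v_{-i}),\ S_i(v)=S\}.$$
A rule is IC exactly when $p_i(v)=P_{S_i(v)}$ for a vector $P$ with $P_S-P_T\le d(S,T)$ for all $S,T$. Call such a vector a *menu*.

VCG provides a menu, so $d$ has no negative cycle. Let $d^*$ be its shortest-path closure. By the triangle inequality, the largest menu below a vector $b$ and the least menu above $b$ are, respectively,
$$P_S=\min_T\,(d^*(S,T)+b_T)\qquad\text{and}\qquad P_T=\max_S\,(b_S-d^*(S,T)).\tag{3}$$
The first formula, with $b_S=\inf\{v_i(S):S_i(v)=S\}$, gives the menu $P^0$ of $p_i^0$.

The set $\{v\in\Theta:S_i(v)=S\}$ is $\sigma$-compact. So are its intersections with open or compact sets, and the projections of those intersections. Hence the set of winnable bundles, $d$, and $P^0$ are Borel in $v_{-i}$.

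*Proof of Lemma 2.2.* Part (a) follows directly from (1).

For (b), the rule $p_i-\kappa$ is IC and IR, so $p_i\le p_i^0+\kappa$. Both $p_i-p_i^0$ and $0$ satisfy (1), so $y_i=\max(p_i-p_i^0,0)\in\mathcal Y_i$. As $s_i\ge0$, we have $y_i>s_i$ exactly when $p_i-p_i^0>s_i$.

For (c), the menu form shows that the difference depends only on the bundle, so it takes finitely many values. Truthful utility under a menu is $\max_S(v_i(S)-P_S)$, which is continuous in $v_i$. The difference of payments is a difference of such utilities, so it is continuous. It is therefore constant on components. □

*Proof of Theorem 3.2.* Write $L_\lambda=G-\lambda R$, and use $\vee,\wedge$ for pointwise maximum and minimum. If $y\vee y'$ overcharges someone at $v$, then $y$ or $y'$ does. If $y\wedge y'$ does, then both do. Hence
$$\begin{aligned}G(y\vee y')+G(y\wedge y')&=G(y)+G(y'),\\R(y\vee y')+R(y\wedge y')&\le R(y)+R(y').\end{aligned}\tag{4}$$
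Suppose $y^k\to y$ almost surely. Overcharging is defined by a strict inequality, so bounded convergence and Fatou's lemma give
$$G(y^k)\to G(y),\qquad R(y)\le\liminf_kR(y^k).\tag{5}$$

*Part (i).* Choose $y^k$ with $L_\lambda(y^k)\ge\Phi(\lambda)-2^{-k}$. By (4),
$$L_\lambda(y\vee y')\ge L_\lambda(y)+L_\lambda(y')-\Phi(\lambda).$$
Thus $L_\lambda(y^k\vee\dots\vee y^l)\ge\Phi(\lambda)-2^{1-k}$. Let $l\to\infty$ and then $k\to\infty$. By Lemma 2.2(a) and (5), $\limsup_ky^k$ lies in $\mathcal Y$ and is $\lambda$-optimal.

For the ordering, let $e=G(y\vee y')-G(y)=G(y')-G(y\wedge y')\ge0$. Optimality of $y$, inequality (4), and optimality of $y'$ give, in turn,
$$e\le\lambda\big(R(y\vee y')-R(y)\big)\le\lambda\big(R(y')-R(y\wedge y')\big)\le(\lambda/\lambda')\,e.$$
So $e=0$, and $y'\le y$ almost surely.

*Part (ii).* Let $\lambda$ be the infimum of those $\lambda'>0$ for which some $\lambda'$-optimal surcharge has risk at most $\alpha$. It is finite, because comparison with $y=0$ shows that every $\lambda'$-optimal surcharge has risk at most $g\kappa/\lambda'$. Note that $\Phi$ is 1-Lipschitz.

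Take $\lambda_k$ strictly decreasing to $\lambda$, and take $\lambda_k$-optimal surcharges $y^k$. By (i), these increase almost surely and have risk at most $\alpha$. Put $y^-=\limsup_ky^k$. By (5), $R(y^-)\le\alpha$ and $L_\lambda(y^-)\ge\lim_k\Phi(\lambda_k)=\Phi(\lambda)$. If $\lambda=0$, set $Y^*=y^+=y^-$.

If $\lambda>0$, take new positive $\lambda_k$ strictly increasing to $\lambda$. The corresponding $y^k$ decrease almost surely and have risk above $\alpha$. As before, $y^+=\limsup_ky^k$ is $\lambda$-optimal. Furthermore,
$$\lambda R(y^+)=G(y^+)-\Phi(\lambda)=\lim_k\big(G(y^k)-\Phi(\lambda_k)\big)=\lim_k\lambda_kR(y^k)\ge\lambda\alpha.$$
Replace $y^-$ and $y^+$ by their minimum and maximum. Both are $\lambda$-optimal by (4), and still $R(y^-)\le\alpha\le R(y^+)$. Let $Y^*$ mix them so that its risk is $\alpha$.

In either case $G(Y^*)=\Phi(\lambda)+\lambda\alpha$. Every lottery with risk at most $\alpha$ has gain at most $\Phi(\lambda')+\lambda'\alpha$ for every $\lambda'\ge0$. With Lemma 2.2(b), this proves (ii).

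*Part (iii).* We may assume $\lambda>0$. For a Borel set $E$ of rival profiles, let $y^E$ equal $y^+$ when $v_{-i}\in E$ and $y^-$ otherwise. It satisfies (1). Since $L_\lambda(y^E)+L_\lambda(y^{E^c})=2\Phi(\lambda)$, it is $\lambda$-optimal. The map
$$E\mapsto R(y^E)-R(y^-)=\Pr[v_{-i}\in E,\ y_i^-\le s_i<y_i^+]$$
is an atomless finite measure, so it takes every value between zero and its total mass. Choose $E$ with $R(y^E)=\alpha$. □

*Proof of Corollary 3.3.* The Groves rule $w^0(v_{-i})-\sum_{j\ne i}v_j(S_j(v))$ is IC and IR, and it leaves some type with zero utility. By Lemma 2.2(c), it equals $p_i^0$. Hence $s_i=w-w^0$, and the surcharges are exactly the Borel functions $h(v_{-i})\in[0,\kappa]$. For these,
$$L_\lambda(h)=\mathbb E\big[h(v_{-i})-\lambda F(h(v_{-i})\mid v_{-i})\big].$$

The function $t-\lambda F(t\mid v_{-i})$ is upper semicontinuous and left-continuous. Its maximum on $[0,b]$ therefore exists and equals its supremum over the rationals there, so it is Borel in $v_{-i}$. The smallest maximizer is at most $b$ exactly when the maxima on $[0,b]$ and $[0,\kappa]$ agree. Thus a Borel pointwise maximizer exists, which proves the characterization.

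For the implementation, fix a nonempty $B\in B_i$. Let $w'\le w(0,v_{-i})\le w^0$ be the rivals' best welfare without the items in $B$. A competitor bidding $w^0+h-w'$ on $B$ and zero elsewhere produces welfare $w^0+h$. □

*Proof of Theorem 3.4.* Compute $p^0$ by (3). For $i\in I$ and $u,v\in\Theta$, solve the linear program
$$r_i(u,v)=\max\{y_i(v):y_i\in\mathcal Y_i,\ y_i(u)\le s_i(u)\}.$$
Closure under maxima gives $r_i(u,\cdot)\in\mathcal Y_i$. For $A\subseteq\Theta$, let $y_i^A=\min(\kappa,\min_{u\notin A}r_i(u,\cdot))$. Then $y^A$ is the largest element of $\mathcal Y$ that overcharges only within $A$.

List $0$, $\kappa$, and all the values $r_i(u,v)$ as $0=t_0<\dots<t_J=\kappa$. With $U_{ivj}=\{u:r_i(u,v)<t_j\}$, we have
$$y_i^A(v)=\sum_{j=1}^J(t_j-t_{j-1})\mathbf 1[U_{ivj}\subseteq A].$$
Consider the following polynomial-size program, with all variables in $[0,1]$:
$$\max\sum_{i,v,j}D(v)(t_j-t_{j-1})\xi_{ivj}\quad\text{s.t.}\quad\sum_uD(u)x_u\le\alpha,\qquad\xi_{ivj}\le x_u\ \ (u\in U_{ivj}).$$
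Take any feasible lottery, and let $A$ be its random set of overcharged profiles. Then $x_u=\Pr[u\in A]$ and $\xi_{ivj}=\Pr[U_{ivj}\subseteq A]$ are feasible, with value at least the lottery's gain.

Conversely, given a solution, draw $U$ uniformly from $(0,1)$ and use $y^A$ with $A=\{u:x_u>U\}$. Its risk is at most $\alpha$. Since $\Pr[U_{ivj}\subseteq A]\ge\xi_{ivj}$, its gain is at least the value of the solution. □

## B Concentration Bounds and Omitted Proofs From Section 4

Throughout, $\eta=\varepsilon/16$.

**Concentration** Let $X_1,\dots,X_m\in[0,1]$ be adapted, with conditional means $\mu_j$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional mean of $e^{\pm\eta X_j}$ is at most $e^{(\pm\eta+\eta^2)\mu_j}$. By Markov's inequality, with probability at least $1-2e^{-\ell}$,
$$\Big|\sum X_j-\sum\mu_j\Big|\le\eta\sum\mu_j+\ell/\eta.\tag{6}$$

Next, draw a Poisson$(T)$ number of independent samples from a distribution $\nu$. Let $\hat\nu(E)$ be the number that fall in $E$, divided by $T$. Counts in disjoint sets are independent Poisson variables. So along any finite increasing chain of sets,
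$$\exp\big(T[\pm\eta(\hat\nu(E)-\nu(E))-\eta^2\nu(E)]\big)$$
is a supermartingale. Ville's maximal inequality then gives, for any countable nested family,
$$\Pr\Big[\sup_E\big(|\hat\nu(E)-\nu(E)|-\eta\nu(E)\big)>\frac{\ell}{\eta T}\Big]\le2e^{-\ell}.\tag{7}$$

**Selecting the multiplier** Let $J=\lceil1/(\eta\alpha)\rceil$ and $\lambda_k=k\eta g\kappa$ for $0\le k\le J$. We will construct lotteries $Y_k$ and estimates $\hat R_k$ satisfying
$$(1+\eta)G(Y_k)-(1-\eta)\lambda_kR(Y_k)\ge(\mathsf{OPT}-\lambda_k\alpha)_+-4\eta(\mathsf{OPT}+\lambda_k\alpha),\tag{8}$$
$$|\hat R_k-R(Y_k)|\le\eta(R(Y_k)+\alpha).\tag{9}$$
We always take $Y_0\equiv\kappa$, $Y_J\equiv0$, and $\hat R_J=0$. These two lotteries satisfy (8) by (2).

**Lemma B.1.** *From the $Y_k$ and $\hat R_k$ one can select a lottery $Y$ such that (9) implies $R(Y)\le\alpha$, and (8) and (9) together imply $G(Y)\ge(1-\varepsilon)\mathsf{OPT}$.*

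*Proof.* Let $\tau=(1-2\eta)\alpha$. If $\hat R_0\le\tau$, output $Y_0$. Otherwise find $k$ with $\hat R_k>\tau\ge\hat R_{k+1}$, and mix $Y_k$ and $Y_{k+1}$ so that the mixed estimate is $\tau$. Inequality (9) passes to mixtures. In both cases $(1-\eta)R(Y)\le\tau+\eta\alpha$, so $R(Y)\le\alpha$.

In the first case, $G(Y)=g\kappa\ge\mathsf{OPT}$. In the second, (9) also gives $R(Y)\ge(1-4\eta)\alpha$. Put $\lambda=\lambda_k$. By (2), $(\lambda_{k+1}-\lambda)\alpha\le\eta\,\mathsf{OPT}$. So (8) implies that both $Y_k$ and $Y_{k+1}$, and hence $Y$, satisfy
$$(1+\eta)G-(1-\eta)\lambda R\ge(\mathsf{OPT}-\lambda\alpha)_+-6\eta\,\mathsf{OPT}-4\eta\lambda\alpha.$$
Therefore
$$(1+\eta)G(Y)\ge(\mathsf{OPT}-\lambda\alpha)_++(1-9\eta)\lambda\alpha-6\eta\,\mathsf{OPT}\ge(1-15\eta)\mathsf{OPT},$$
which gives $G(Y)\ge(1-16\eta)\mathsf{OPT}$. □

**Discretizing without losing IC** Let $\Delta=\eta\alpha\kappa$ and $\mathcal A=(\Delta\mathbb Z\cap[0,\kappa])^c$.

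**Lemma B.2.** *For each $i\in I$ there are surcharges $(e_{i,a})_{a\in\mathcal A}$, independent of $D$ and with $e_{i,0}=0$, with the following property. Every $y_i\in\mathcal Y_i$ admits a Borel map $a(v_{-i})$ with*
$$y_i(v)-\Delta\le e_{i,a(v_{-i})}(v)\le y_i(v)\quad\text{for all }v.$$

*Proof.* For each $v_{-i}$, divide $\Theta_i$ into at most $c$ cells. Use its components if there are at most $c$ of them, and otherwise group types by the bundle won. Surcharges are constant on cells by Lemma 2.2(c). Put
$$b_S=P_S^0+\max\{a_j:\text{some type in cell }j\text{ wins }S\}.$$
Let $p_i^0+e_{i,a}$ be given by the least menu above $b$. It is Borel by (3) and the remarks following it. Since $P^0+\kappa$ is a menu above $b$, we have $0\le e_{i,a}\le\kappa$. Clearly $e_{i,0}=0$.

Given $y_i$, let $a_j$ be its value on cell $j$ rounded down to a multiple of $\Delta$, or $0$ if the cell is empty. The menu of $p_i^0+y_i$ lies above $b$, so $e_{i,a}\le y_i$. On cell $j$, we have $e_{i,a}\ge a_j\ge y_i-\Delta$. The level sets of $a(\cdot)$ are analytic and form a finite partition, so they are Borel by Suslin's theorem. □

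*Proof of Theorem 4.1, general case.* Set
$$\ell=\ln\frac{10(J+1)}{\delta},\qquad T=\left\lceil\frac{g\ln|\mathcal A|+4\ell}{\eta^2\alpha}\right\rceil.$$
We use training samples $z^1,\dots,z^T$ and $T$ further held-out samples. The total $2T$ has the claimed order.

*The learners.* Fix $0<k<J$, and put $\lambda=\lambda_k$ and $\rho=\lambda+\kappa$. Start with uniform weights $q^1_{i,a}(v_{-i})$ on $\mathcal A$. Given $q^t$, let $x_i^t$ and the lottery $Y^t$ be as in Lemma 4.2. Let $\iota^t(v)$ be the least $i\in I$ that maximizes $x_i^t(v)$. Define a reward and a penalty, both in $[0,1]$, by
$$\gamma_{i,a}(v)=\frac{e_{i,a}(v)}{\rho},\qquad\beta^t_{i,a}(v)=\frac\lambda\rho\,\mathbf 1[\iota^t(v)=i]\,\mathbf 1[e_{i,a}(v)>s_i(v)].$$
Update the weights by
$$q^{t+1}_{i,a}(v_{-i})\ \propto\ q^t_{i,a}(v_{-i})\big(1+\eta(\gamma_{i,a}-\beta^t_{i,a})(z_i^t,v_{-i})\big).$$
The new weights again do not depend on $v_i$. Let $Y_k$ be the uniform mixture of $Y^1,\dots,Y^T$.

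*Regret.* Fix $i$, $v_{-i}$, and $a^*\in\mathcal A$. Compare the logarithm of the total unnormalized weight with that of $a^*$. Use $\ln(1+u)\le u$, and $\ln(1+\eta u)\ge\eta u-\eta^2|u|$ for $|u|\le1$. This gives
$$\sum_t\sum_aq^t_{i,a}(\gamma_{i,a}-\beta^t_{i,a})\ge\sum_t\big((1-\eta)\gamma_{i,a^*}-(1+\eta)\beta^t_{i,a^*}\big)-\frac{\ln|\mathcal A|}\eta,\tag{10}$$
where the terms of round $t$ are evaluated at $(z_i^t,v_{-i})$.

Apply Lemma B.2 to the two surcharges in the optimal lottery $Y^*$. The resulting lottery $\tilde Y$ has risk at most $\alpha$. By (2), its gain is at least $\mathsf{OPT}-g\Delta\ge(1-\eta)\mathsf{OPT}$. Use its indices as $a^*$ in (10), average over its coin, integrate over $v_{-i}\sim D_{-i}$, and sum over $i\in I$. We obtain
$$\sum_{t,i}(X_{ti}-Z_{ti})\ge\sum_{t,i}\big((1-\eta)X^*_{ti}-(1+\eta)Z^*_{ti}\big)-\frac{g\ln|\mathcal A|}\eta.\tag{11}$$
Here $X_{ti}$ and $Z_{ti}$ are the integrated reward and penalty of the learners, and $X^*_{ti}$ and $Z^*_{ti}$ are those of $\tilde Y$.

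*Passing to expectations.* Each of these four variables lies in $[0,1]$ and depends only on $z^1,\dots,z^{t-1}$ and $z_i^t$. Reveal the sample types in lexicographic order of $(t,i)$. Since $D$ is a product, taking the conditional mean turns each integral over $D_{-i}$ into an integral over $D$. For each $t$, the conditional means sum over $i$ as follows:

- for $X$, to $G(Y^t)/\rho$;
- for $Z$, to $(\lambda/\rho)\,\mathbb E\max_ix_i^t(v)=\lambda R(Y^t)/\rho$;
- for $X^*$, to $G(\tilde Y)/\rho$;
- for $Z^*$, to at most $\lambda R(\tilde Y)/\rho$, because only one bidder is penalized at any profile.

Apply (6) to the four sequences, substitute into (11), and multiply by $\rho/T$:
$$(1+\eta)G(Y_k)-(1-\eta)\lambda R(Y_k)\ge(1-\eta)^3\mathsf{OPT}-(1+\eta)^2\lambda\alpha-\frac{\rho(g\ln|\mathcal A|+4\ell)}{\eta T}.$$
The last fraction is at most $\eta\alpha\rho\le\eta(\lambda\alpha+\mathsf{OPT})$. So the left side is at least $\mathsf{OPT}-\lambda\alpha-4\eta(\mathsf{OPT}+\lambda\alpha)$. Taking $a^*=0$ in (10) instead shows that it is also at least $-\eta(\lambda\alpha+\mathsf{OPT})$. This proves (8).

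*Calibration.* Let $\hat R_k$ be the average, over held-out profiles, of the probability that $Y_k$ overcharges someone there. Conditionally on the training data, (6) gives (9), since $\ell/(\eta T)\le\eta\alpha$. This step does not use independence across bidders.

We have applied (6) at most $5(J+1)$ times, so the total failure probability is at most $\delta$. Lemma B.1 completes the proof. □

*Proof of Theorem 4.1 for $g=c=1$.* Let $I=\{i\}$ and $T=\lceil2\ln(7/\delta)/(\eta^2\alpha)\rceil$. Give the training and held-out sets independent Poisson$(T)$ sizes. If either size exceeds $3T$, output zero. This has probability at most $2e^{-T}$, so we analyze the untruncated procedure and add that to its failure probability.

Let $\hat F(t\mid v_{-i})$ be $1/T$ times the number of training types $z_i$ with $s_i(z_i,v_{-i})<t$. For $0<k<J$, let $Y_k=h_k(v_{-i})$ be the smallest maximizer of $t-\lambda_k\hat F(t\mid v_{-i})$ on $[0,\kappa]$. It is Borel as in Corollary 3.3. Define
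$$\Psi(v_{-i})=\sup_{0\le t\le\kappa}\big(|\hat F-F|-\eta F\big)(t\mid v_{-i})\ge0.$$
By left-continuity, rational $t$ suffice. Thus (7) applies for each fixed $v_{-i}$, and integrating its tail bound gives $\mathbb E\,e^{\eta T\Psi(v_{-i})/2}\le3$. By Jensen's inequality, the same holds for $\bar\Psi=\int\Psi\,dD_{-i}$. Hence $\bar\Psi\le\eta\alpha$, except with probability $3e^{-\eta^2\alpha T/2}$.

On this event, every surcharge $h$ simultaneously satisfies
$$\Big|\int\hat F(h(v_{-i})\mid v_{-i})\,dD_{-i}-R(h)\Big|\le\eta(R(h)+\alpha).$$
Pointwise optimality of $h_k$ then gives, for every lottery $Y$ with $R(Y)\le\alpha$,
$$G(h_k)-(1-\eta)\lambda_kR(h_k)\ge G(Y)-\lambda_kR(Y)-3\eta\lambda_k\alpha.$$
Taking $Y=Y^*$ and $Y=0$ proves (8).

The functions $h_k$ decrease in $k$. Indeed, if $t<t'$ were maximizers for $\lambda<\lambda'$ respectively, then
$$t'-t\le\lambda(\hat F(t')-\hat F(t))\le(\lambda/\lambda')(t'-t),$$
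a contradiction. So the overcharge sets of $Y_0,\dots,Y_J$ are nested. Let $\hat R_k$ be their held-out counts divided by $T$. For any $D$, inequality (7) gives (9) for all $k$, except with probability $2e^{-\eta^2\alpha T}$.

The total failure probability is at most $7e^{-\eta^2\alpha T/2}\le\delta$. Apply Lemma B.1. □

*Proof of Theorem 4.3.* We use Assouad's method and three standard inequalities (Tsybakov 2009, Chapter 2). These are $\mathrm{KL}\le\chi^2$, $\mathrm{TV}^2\le\mathrm{KL}/2$, and $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Put $\zeta=128\varepsilon\le1/4$.

*The auction.* Each of $g$ bidders bids on $c$ single items of her own. Her type $(j,t)$, with $t\in[1,2]$, values her $j$th item at $t$ and the others at zero. She always wins item $j$, and $p_i^0=1$ and $s_i=t-1$.

Every Borel function of $(j,v_{-i})$ with values in $[0,1]$ is a surcharge. Truthful utility is at least $-1$, and claiming another item yields at most $-1$. Our priors use only the *low* types $(j,1)$ and the *high* types $(j,2)$. Any positive surcharge overcharges a low type, and none overcharges a high type.

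By Lemma 2.2(b), we may assume the learner outputs a lottery $Y$ over $\mathcal Y$. Let $x(v)$ be the probability that $Y$ overcharges someone at $v$. Optimal revenue is at most $2g$, so success implies
$$R(Y)\le\alpha\quad\text{and}\quad\mathsf{OPT}-G(Y)\le2\varepsilon g.\tag{12}$$

*The term $gc$.* Assume $gc\ge2$, and call the pairs $(i,j)$ *cells*. If $c\ge2$, match cells within each bidder. If $c=1$, match them across bidders. This yields $Q\ge gc/3$ matched pairs. A sign vector $\omega$ assigns opposite signs within each pair and zero to unmatched cells.

For $0<\theta\le1/2$, let $\mu=\theta/(gc)$. Under $D_\omega$, bidder $i$ has type $(j,1)$ with probability $\mu_{ij}=\mu(1+\zeta\omega_{ij})$ and type $(j,2)$ with probability $1/c-\mu_{ij}$.

Let $\phi(v)$ be the sum of $1/(c\mu_{ij})$ over the low bids in $v$. Each component has probability $1/c$, and the expected surcharge on it is at most $x((j,1),v_{-i})$. Hence
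$$G(Y)\le\sum_vD_\omega(v)\phi(v)x(v).\tag{13}$$
Let $A$ be any set of support profiles that each contain a low bid. The surcharge $y_i((j,t),v_{-i})=\mathbf 1[((j,1),v_{-i})\in A]$ has $x=\mathbf 1_A$ on the support and attains equality in (13).

Take $\lambda=1/(c\mu)$ and $A=\{\phi>\lambda\}$. These are the profiles with at least two low bids, or with a single low bid in a negative cell. By symmetry, $D_\omega(A)$ does not depend on $\omega$. It is continuous in $\theta$, at most $\theta$, and at least $Q\mu(1-\zeta)(1-\theta)\ge\theta/8$. We can therefore fix $\theta\in[\alpha,8\alpha]$ with $D_\omega(A)=\alpha$.

Then $\mathsf{OPT}\ge\lambda\alpha+\sum_vD_\omega(v)(\phi(v)-\lambda)_+$. By (13), every $Y$ with $R(Y)\le\alpha$ satisfies
$$\mathsf{OPT}-G(Y)\ge\sum_vD_\omega(v)\,|\phi(v)-\lambda|\,|x(v)-\mathbf 1_A(v)|.\tag{14}$$

For a matched cell $e$, consider the $c^{g-1}$ profiles whose only low bid is in $e$. Each has probability at least $\mu_ec^{1-g}(1-5\theta/4)\ge\frac38\mu_ec^{1-g}$, and each has $|\phi-\lambda|=\zeta/(c\mu_e)$. Let $\bar x_e$ be the unweighted average of $x$ over these profiles.

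In each pair, guess that the cell with the larger $\bar x_e$ is negative, breaking ties in a fixed way. A wrong guess means $(1-\bar x_{\rm neg})+\bar x_{\rm pos}\ge1$, so the pair contributes at least $3\zeta/(8c)$ to (14). By (12), a successful output has at most $16\varepsilon gc/(3\zeta)\le Q/8$ wrong guesses. The expected number is thus at most $Q/8+\delta Q\le Q/4$.

Average over uniform $\omega$. For some pair and some setting of the other signs, the guess errs with probability at most $1/4$. The two corresponding laws of the sample have total variation distance at least $1/2$, so their divergence is at least $1/2$.

Flipping one pair changes four atoms of the marginals by $2\mu\zeta$ each, and each atom has mass at least $3\mu/4$. The divergence per sample is therefore at most $64\mu\zeta^2/3$. Hence
$$K\ge\frac{3}{128\mu\zeta^2}=\Omega\!\left(\frac{gc}{\alpha\varepsilon^2}\right).$$

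*The term $\log(1/\delta)$.* Now let every bidder want her first item. Under $D$, she is low with probability $\mu$, where $1-(1-\mu)^g=\alpha$. Thus $g\mu\le2\alpha\le1/8$. Under $D'$, she is low with probability $(1+\zeta)\mu$.

Under $D$, the surcharge $y\equiv1$ is feasible, so $\mathsf{OPT}=g$. Let $L(v)$ count the low bids. As in (13),
$$g-G(Y)\ge\sum_vD(v)\frac{L(v)}{\mu}(1-x(v)).$$
Success under $D$ therefore implies
$$\sum_{L(v)\ge1}D(v)x(v)\ge\alpha-2\varepsilon g\mu\ge(1-4\varepsilon)\alpha.$$
For every support profile with $L(v)\ge1$,
$$\frac{D'(v)}{D(v)}\ge(1+\zeta)\Big(1-\frac{\zeta\mu}{1-\mu}\Big)^g\ge(1+\zeta)(1-\zeta/7)\ge1+\zeta/2.$$
The same output thus has risk at least $(1+64\varepsilon)(1-4\varepsilon)\alpha>\alpha$ under $D'$. No output succeeds under both priors.

Since $\mathrm{KL}(D\|D')\le2g\mu\zeta^2\le4\alpha\zeta^2$, we get $2\delta\ge\frac12e^{-4K\alpha\zeta^2}$. Hence $K=\Omega(\log(1/\delta)/(\alpha\varepsilon^2))$. This also covers the case $gc=1$, and the two bounds together prove the theorem. □
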